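# Width–residual dependence can rank asymmetric conformal bands backwards

Claude

*Autonomous unpublished manuscript*

## Abstract

Allain, Da Veiga and Staber (2026) learn conformal prediction bands with kernel sum-of-squares, and use a penalty to pass from asymmetric to symmetric bands. They tune it by maximizing the HSIC between the width and the absolute centered residual, on the strength of a local coverage bound. We ask how far this guarantee can be improved.

We first find the large-sample limit of the whole path of their training set penalty: the penalty clips the center of the band. This holds for a slowly growing width weight, with either homoscedastic Gaussian noise or bounded noise whose range contains the predictor. If the noise is homoscedastic, symmetric and unimodal, and the magnitude of the predictor's bias is not constant, then HSIC orders this path backwards. The oracle band minimizes it, and the tuning pipeline converges to the band with the largest width and tail coverage error.

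Two lower bounds show that changing the criterion has limited effect. For every continuous dependence measure, there is a distribution on which the tuned band has almost no coverage on a fraction $\alpha$ of the inputs, although the unpenalized limit band is conditionally valid. Finally, consider rules that know the joint law of the response and of finitely many candidate intervals, but do not see the inputs. When one candidate is conditionally valid, their minimax coverage gap lies between $\alpha(1-\alpha)$ and $\alpha$. It is zero if the candidates share a center.

## 1 Introduction

Split conformal prediction (CP) gives marginal coverage to any prediction band. Coverage at a given input cannot be guaranteed usefully without assumptions (Vovk, 2012; Barber et al., 2021), and depends on the shape of the band. One therefore fits several shapes and chooses among them with a measure of adaptivity. A common principle is that the width should depend strongly on the size of the error. It underlies the rank correlations reported by Deutschmann et al. (2023) and Hatstatt et al. (2026).

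Allain et al. (2025) turned this principle into a tuning rule for symmetric kernel sum-of-squares (kSoS) bands, using the Hilbert–Schmidt independence criterion (HSIC). Allain et al. (2026) extended the rule to asymmetric bands, where it also sets the intensity of a symmetry penalty. One of their aims is to let the band compensate for a biased predictor. The rule is supported by a lower bound on local coverage that increases with HSIC. To our knowledge, such bounds are the only guarantees available for this kind of tuning, and the band that it selects has not been determined.

**Contributions.** Section 2 recalls the method and related work. In Section 3.1 we compute the limit of the penalty path, uniformly in the penalty, for bounded or Gaussian noise and a slowly growing width weight. In Section 3.2 we take homoscedastic symmetric unimodal noise and a bias of varying magnitude. We prove that HSIC then increases strictly as the band gets worse, so that the pipeline discards the whole bias correction. Section 3.3 shows that no continuous dependence measure improves, in the worst case, on the local coverage implied by marginal coverage alone. Section 3.4 determines, up to a factor $1-\alpha$, the minimax coverage gap of all selection rules that ignore the inputs. Section 4 solves an example in closed form. Proofs are in the appendix.

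## 2 Conformal prediction and tuning by dependence

**Penalized kSoS bands.** Let $\mathcal D_n$ and $\mathcal D_m$ be independent i.i.d. samples, used for pre-training and calibration. Let $\widehat m_n$ be a predictor independent of $\mathcal D_m$, and fix an error rate $\alpha\in(0,1/2)$. A kSoS function is $f_{\mathcal A}(x)=\langle\phi(x),\mathcal A\phi(x)\rangle$, where $\phi$ is the feature map of a kernel and $\mathcal A\succeq0$ (Marteau-Ferey et al., 2020). Following covering programs of Liang (2022) and Fan et al. (2023), Allain et al. (2026) solve

$$
\begin{aligned}
\min_{\mathcal A_{\rm low},\mathcal A_{\rm up}\succeq0}\quad&\frac bn\sum_{i=1}^n(f_{\rm low}+f_{\rm up})(X_i)+\lambda_{\rm pen}\sum_{i=1}^n(f_{\rm low}-f_{\rm up})^2(X_i)+\Omega(\mathcal A_{\rm low})+\Omega(\mathcal A_{\rm up})\\
\text{s.t.}\quad&-f_{\rm low}(X_i)\le Y_i-\widehat m_n(X_i)\le f_{\rm up}(X_i),\qquad i\in[n],
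\end{aligned}\tag{1}
$$

with $\Omega(\mathcal A)=\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_F^2$. Their Theorems 3.1 and 3.3 show that a unique minimizer exists when $\lambda_2>0$. The second term is their training set penalty, which they recommend except for small datasets.

We describe the solution by its center $\widehat c=(\widehat f_{\rm up}-\widehat f_{\rm low})/2$ and half-width $\widehat w=(\widehat f_{\rm up}+\widehat f_{\rm low})/2$, and put

$$R=|Y-\widehat m_n(X)-\widehat c(X)|,\qquad W=2\widehat w(X).$$

The score is $S=R-W/2$. With $\widehat q$ its conformal quantile on $\mathcal D_m$, the calibrated band is $[\widehat m_n+\widehat c\pm(\widehat w+\widehat q)]$.

**Measuring local coverage.** For a fixed band $C=[l,u]$, let $\mathrm{MW}(C)$ be its mean width, and let

$$
\begin{aligned}
p_\delta(C)&=\inf_{\mathbb P(X\in\omega)\ge\delta}\mathbb P(Y\in C(X)\mid X\in\omega),\\
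\mathrm{ACG}(C)&=\mathbb E\,\big|\mathbb P(Y\notin C(X)\mid X)-\alpha\big|,\\
\mathrm{TG}(C)&=\mathbb E\,\big|\mathbb P(Y<l(X)\mid X)-\tfrac\alpha2\big|+\mathbb E\,\big|\mathbb P(Y>u(X)\mid X)-\tfrac\alpha2\big|.
\end{aligned}
$$

These are the neighborhood coverage, the absolute coverage gap and the tail gap. The last is the sum of the two one-sided gaps of Allain et al. (2026). We call $C$ *conditionally valid* if $\mathrm{ACG}(C)=0$. Every band with marginal coverage exactly $1-\alpha$ satisfies the trivial bounds

$$p_\delta(C)\ge(1-\alpha/\delta)_+,\qquad \mathrm{ACG}(C)\le2\alpha(1-\alpha).\tag{2}$$

**The tuning pipeline.** Deutschmann et al. (2023) bound $p_\delta$ through the mutual information between $X$ and $S$. Allain et al. (2025, 2026) remove $X$ from the criterion. Proposition 3.9 of the later paper reads

$$p_\delta\ge1-\alpha-\frac1\delta\sqrt{1-\frac{\alpha_1}{1-\alpha_2\,\mathrm{HSIC}(R,W)}},\tag{3}$$

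where $\alpha_1$ depends on the distribution and $\alpha_2$ on the kernel. We do not use (3) below.

Their Algorithm 1, which we call *the pipeline*, maximizes the HSIC of the pooled out-of-fold pairs $(R_i,W_i)$ over a grid of lengthscales and penalties. Two significance tests may then replace the maximizer by a default penalty $\lambda_{\rm sym}>0$ and a default lengthscale. The band is finally refitted on $\mathcal D_n$ and calibrated. As in their work, HSIC (Gretton et al., 2005) uses the energy kernel $|x|+|x'|-|x-x'|$, and so equals the squared distance covariance (Sejdinovic et al., 2013).

**Known limits of dependence criteria.** Feldman et al. (2021) show that conditional validity makes the width independent of the *coverage indicator*. Braun et al. (2025) stress that the converse fails, and propose diagnostics that use the inputs. Theorem 3.8 quantifies this gap for the selection problem. Liu and Ruan (2024) give counterexamples to HSIC maximization in a different task, feature selection.

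## 3 Limits of dependence-based tuning

### 3.1 The limit of the penalty path

**Assumption 3.1 (Data).** The input $X$ takes values in $[0,1]^d$, where its density is bounded away from zero. For some function $\mu$, $\|\widehat m_n-\mu\|_\infty\to0$ in probability, and

$$Y=\mu(X)+\beta(X)+\epsilon$$

with $\beta$ Lipschitz. One of the following holds.

- **(G)** $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. We then set $e_n\equiv\sigma\sqrt{2\log n}$.
- **(B)** $|\epsilon|\le e(X)$ for a Lipschitz function $e\ge|\beta|$. For each $\eta>0$ and both signs, $\inf_x\mathbb P(\pm\epsilon>e(x)-\eta\mid X=x)>0$. We then set $e_n=e$.

For symmetric noise, $\beta$ is the limiting error of the predictor, which we call its bias. Case (B) also allows skewed and heteroscedastic noise. Write $B=\|\beta\|_\infty$ and $t_n=1+\|e_n\|_\infty$.

**Assumption 3.2 (Hyperparameters).** The kernels are Matérn $5/2$, with lengthscales in a fixed finite set that includes the default. The weights $\lambda_1\ge0$ and $\lambda_2>0$ are fixed. The weight $b=b_n$ is at most a power of $\log n$, and $b_n/t_n^2\to\infty$. The pipeline uses a fixed number of equal folds, the plug-in value of its criterion, and a fixed $\lambda_{\rm sym}$. Its penalty grid is any finite set $\Lambda_n\subset[0,\infty)$ with $\inf_n\max\Lambda_n>0$. The calibration size $m$ tends to infinity with $n$.

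In case (B), $b_n$ may grow arbitrarily slowly. The grid may contain $0$ and be arbitrarily fine. For $\tau\in[0,\infty]$, define

$$c_\tau=\max(-\tau,\min(\beta,\tau)),\qquad V_\tau=|\beta-c_\tau|=(|\beta|-\tau)_+,\qquad w_\tau=e_n+V_\tau.$$

**Theorem 3.3 (Limit path).** *Under Assumptions 3.1 and 3.2, set $\tau=b_n/(4n\lambda_{\rm pen})$. Then*

$$\sup\Big(\|\widehat c-c_\tau\|_{L^1(P_X)}+\|\widehat w-w_\tau\|_{L^1(P_X)}\Big)\to0\quad\text{in probability,}$$

*where the supremum is over all $\lambda_{\rm pen}\ge0$ and all allowed lengthscales.*

The proof is in Appendix A.1. The idea that an unpenalized covering program estimates the envelope of the data is in Fan et al. (2023). Theorem 3.3 adds the effect of the penalty: the center follows the bias up to size $\tau$, and the remaining bias $V_\tau$ is paid for in width.

Let $R_\tau=|Y-\mu(X)-c_\tau(X)|$ and $W_\tau=2w_\tau(X)$. The *limit band* is

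$$C_\tau=[\mu+c_\tau\pm(w_\tau+q_\tau)],$$

where $q_\tau$ is the $(1-\alpha)$-quantile of $R_\tau-W_\tau/2$. Adding a constant to $w_\tau$ changes neither $C_\tau$ nor HSIC, so neither depends on $n$. The path runs from the symmetric band $C_0$ to the unpenalized band $C_B$, and is constant for $\tau\ge B$.

### 3.2 HSIC reverses the order of the path

**Assumption 3.4 (Symmetric noise, varying bias).** Assumption 3.1 holds, $|\beta|$ is not constant, and $\epsilon$ is independent of $X$. The noise is Gaussian, or it has a bounded even density that is nonincreasing on $[0,\infty)$, with support $[-e,e]$ for a constant $e\ge B$.

Let $g$ be the density of the noise and $\gamma=g*g$. Put $\bar F(s)=\mathbb P(\epsilon>s)$, define $z_a$ by $\bar F(z_a)=a$, and let

$$\kappa(x,v)=\mathrm{Cov}\big(\mathbf 1\{|\beta(X)|>x\},\mathbf 1\{|\beta(X)|>v\}\big).$$

**Theorem 3.5 (Reversal).** *Under Assumption 3.4, the following hold for $\tau\in[0,B]$.*

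1. *The criterion $H(\tau)=\mathrm{HSIC}(R_\tau,W_\tau)$ equals*
$$H(\tau)=8\int_{[\tau,B]^3}\kappa(x,v)\,\kappa(x',v)\,\big[\gamma(x-x')-\gamma(x+x'-2\tau)\big]\,dx\,dx'\,dv.\tag{4}$$
*It is continuous and strictly decreasing, and $H(B)=0$.*
2. *Both $\mathrm{MW}(C_\tau)$ and $\mathrm{TG}(C_\tau)$ are nonincreasing, and $\mathrm{TG}(C_\tau)>0$ for $\tau<B$. If $\beta$ has a zero, then $\min_x\mathbb P(Y\in C_\tau(x)\mid X=x)$ is nondecreasing, and is below $1-\alpha$ for $\tau<B$.*
3. *The band $C_B$ is the oracle $[\mu+\beta\pm z_{\alpha/2}]$, while*
$$\mathrm{MW}(C_0)\ge2z_\alpha+2\,\mathbb E|\beta(X)|,\qquad \mathrm{TG}(C_0)\ge\alpha-2\,\mathbb E\bar F\big(z_\alpha+2|\beta(X)|\big).$$

Of any two bands on the path, the one with the larger HSIC is thus at least as wide and has at least as large a tail gap. The reason is that uncorrected bias enters both the residual and the width, and the criterion rewards the resulting dependence.

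**Corollary 3.6 (Output of the pipeline).** *Under Assumptions 3.2 and 3.4, and whatever the outcome of the two tests, the endpoints of the band returned by the pipeline converge to those of $C_0$. With $\lambda_{\rm pen}=0$ instead, they converge to those of the oracle $C_B$. Both limits hold in $L^1(P_X)$, in probability, and $\mathrm{MW}$ and $\mathrm{TG}$ converge accordingly.*

Both results are proved in Appendix A.2. The loss can be large. Take Gaussian noise and a bias that is almost surely nonzero, and multiply the bias by a growing constant. The ratio $\mathrm{MW}(C_0)/\mathrm{MW}(C_B)$ is then unbounded, and the lower bound on $\mathrm{TG}(C_0)$ tends to $\alpha$.

The failure also survives mild heteroscedasticity. In the bounded case, replace $\epsilon$ by $\sigma(X)\epsilon$ with $\sigma\ge1$ Lipschitz. Theorem 3.3 still applies, and by Lemma A.1 the criterion converges uniformly to $H$ as $\|\sigma-1\|_\infty\to0$. Its maximizers therefore tend to $\tau=0$.

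### 3.3 Other dependence measures

A *continuous dependence measure* is a function $D\ge0$ on the laws of integrable pairs that is continuous for the Wasserstein-1 distance and vanishes exactly at product laws. Examples are HSIC with the energy kernel (Lemma A.1) and HSIC with any bounded continuous characteristic kernel.

**Theorem 3.7 (The trivial bound is sharp).** *Let $D$ be a continuous dependence measure and let $\eta>0$. There are a model satisfying Assumption 3.1(B), with $d=1$ and noise independent of $X$, and a set $\omega$ of probability $\alpha$, with the following properties.*

1. *The unpenalized limit band $C_B$ is conditionally valid.*
2. *Every maximizer $\tau$ of $D(R_\tau,W_\tau)$ satisfies $\mathbb P(Y\in C_\tau(X)\mid X\in\omega)\le\eta$. Hence*
$$p_\delta(C_\tau)\le(1-\alpha/\delta)_++\eta\qquad\text{for all }\delta\in(0,1].$$
3. *Under Assumption 3.2, the output of the pipeline run with criterion $D$ satisfies the same bounds with probability tending to one.*

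The proof is in Appendix A.3. The theorem limits any improvement of (3). Suppose $p_\delta\ge\Psi(D(R,W))$ holds along this path for some nondecreasing $\Psi$, which may depend on $\delta$ and on the distribution. Evaluating at a maximizer shows that, everywhere on the path, this bound exceeds the trivial bound (2) by at most $\eta$.

### 3.4 Rules that do not see the inputs

One could also abandon dependence measures and use the mean width, an interval score, or any other statistic of the residuals and the bands. We now treat all such rules together.

An *instance* is a distribution together with finitely many bands $C_1,\dots,C_J$, at least one of which is conditionally valid. An *input-blind rule* receives the exact joint law of $(Y,C_1(X),\dots,C_J(X))$ and returns a possibly random index $\widehat\jmath$. Such a rule can simulate a validation sample of any size. This class includes selection by mutual information or rank correlation between $R$ and $W$, and by the diagnostics of Feldman et al. (2021).

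**Theorem 3.8 (Minimax gap).** *The following hold.*

1. *Over all input-blind rules and all instances,*
$$\alpha(1-\alpha)\ \le\ \inf_{\rm rules}\ \sup_{\rm instances}\ \mathbb E\,\mathrm{ACG}(C_{\widehat\jmath})\ \le\ \alpha.$$
2. *The lower bound already holds for models satisfying Assumption 3.1(B) with $B=1$, when the candidates are the limit bands $C_\tau$ on any finite grid in $[0,1]$ containing $0$ and $1$. For every rule and $\eta>0$, one such instance also has expected coverage at most $(1-\alpha)/2+\eta$ on a fixed set of probability $\alpha$.*
3. *Over instances whose candidates share the same center function, the minimax value is $0$.*

The proof is in Appendix A.4. For $\alpha=0.1$, the minimax gap lies in $[0.09,0.1]$, and the largest value allowed by (2) is $0.18$. By part 3, this obstruction appears only when the candidates have different centers, which is what the symmetry penalty introduces.

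## 4 An exactly solvable example

Let $X\sim\mathcal U(0,1)$ and $Y=2X-1+\epsilon$, with independent $\epsilon\sim\mathcal U(-1,1)$. Let $\widehat m_n$ be the sample mean, so that $\mu=0$ and $|\beta(X)|$ is uniform on $[0,1]$.

Here $\kappa(x,v)=\min(x,v)-xv$, and the bracket in (4) is $(\min(x,x')-\tau)/2$. With $L=1-\tau$, integration gives

$$H(\tau)=\tfrac{11}{90}L^6-\tfrac{37}{210}L^7+\tfrac1{15}L^8.$$

Let $a>0$ solve $(1+\tau)a+a^2/4=2\alpha$. Whenever $a\le2L$, formulas (9) and (10) below give

$$\mathrm{MW}=2(1-a)+L^2,\qquad \mathrm{TG}=\alpha^2/4+\alpha(L-a/2),$$

and the smallest local coverage is $1-a$.

**Table 1.** Limit bands for $\alpha=0.1$, computed from the formulas.

| Band | HSIC | Mean width | Tail gap | Smallest local coverage |
|---|---|---|---|---|
| $\tau=1$ (oracle) | $0$ | 1.800 | 0 | 0.900 |
| $\tau=1/2$ | $1/1260$ | 1.989 | 0.046 | 0.870 |
| $\tau=0$ (selected) | $4/315$ | 2.618 | 0.093 | 0.809 |

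For comparison, split CP with constant width has limiting width $4(1-\sqrt\alpha)\approx2.735$. Tuning gives up most of the width that the unpenalized program saves.

## 5 Conclusion

In the setting of Theorem 3.5, unpenalized kSoS corrects a biased predictor completely, and HSIC tuning undoes the correction. No continuous dependence measure restores a worst-case local coverage guarantee, and every input-blind rule leaves a worst-case gap of order $\alpha$. Criteria that use the inputs, such as those of Deutschmann et al. (2023) and Braun et al. (2025), are not subject to these lower bounds. Under Assumption 3.4 the oracle score is independent of $X$, so the oracle minimizes the first of these criteria.

Our results on fitted bands are asymptotic, and concern Problem (1) with a growing weight $b$. We do not treat the operator penalty of Allain et al. (2026), or the pilot rescaling of the weights in their experiments. Theorem 3.8 concerns fixed candidates, such as the limit bands, rather than finite-sample fits. Nothing here contradicts their empirical findings, whose synthetic cases are mostly heteroscedastic.

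## Impact statement

This work is theoretical. It identifies cases in which a tuning rule produces intervals that miss a subpopulation, which matters when such intervals inform decisions.

## A Proofs

The four parts of this appendix prove, in order:

- A.1: the limit path (Theorem 3.3);
- A.2: the reversal and the output of the pipeline (Theorem 3.5, Corollary 3.6);
- A.3: the lower bound for dependence measures (Theorem 3.7);
- A.4: the minimax gap (Theorem 3.8).

### A.1 The limit path

Fix $\eta\in(0,1)$. Constants $K$ do not depend on $n$, $\tau$ or $\eta$, and constants $K_\eta$ may depend on $\eta$. We take $n$ large, independently of $\tau$, so that in particular $e_n\ge|\beta|$. Write $P_n$ for the average over the training inputs, and let $1/\infty=0$. In terms of the center and half-width, the objective of (1) divided by $2b$ is

$$P_n\Big[w+\frac{c^2}{2\tau}\Big]+\frac{\Omega(\mathcal A_{\rm low})+\Omega(\mathcal A_{\rm up})}{2b}.\tag{5}$$

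**First step: a good event.** Put $L_n=\sqrt{b_nt_n}$. Divide the cube into cells of side $h=1/\lceil L_n\log n\rceil$. Then $L_nh\to0$, and $1/h$ is at most a power of $\log n$. Consider the event on which

- $\|\widehat m_n-\mu\|_\infty\le\eta$;
- $|\epsilon_i|\le e_n(X_i)$ for all $i$;
- for each sign, every cell contains an $X_i$ with $\pm\epsilon_i>e_n(X_i)-\eta$.

The first condition holds with probability tending to one by assumption. The second is automatic in case (B), and fails with probability $O(1/\sqrt{\log n})$ in case (G).

The third fails with probability at most $2h^{-d}\exp(-nh^d\pi_n/K)$, where $\pi_n$ is the infimum of the conditional probabilities of the two tail events. In case (B), $\pi_n$ is a positive constant. In case (G), the Gaussian tail estimate gives $n\pi_n\ge\exp(\sqrt{\log n}/K_\eta)$, which exceeds every power of $\log n$.

The event therefore has probability tending to one. It does not involve $\lambda_{\rm pen}$ or the lengthscales, and we work on it from now on.

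**Second step: a competitor.** Extend $\beta$ and $e_n$ to Lipschitz functions on $\mathbb R^d$ with $|\beta|\le B$ and $e_n\ge|\beta|$. The functions $c_\tau$ and $w_\tau$ are Lipschitz uniformly in $n$ and $\tau$. Convolve them with a smooth probability density of small support, depending only on $\eta$. This gives $\tilde c$ and $\tilde w$ with

$$|\tilde c-c_\tau|\le\eta,\qquad|\tilde w-w_\tau|\le\eta,\qquad|\tilde c|\le\tau,$$

whose derivatives of each fixed positive order are bounded by $K_\eta$.

Set $f_\pm=\tilde w\pm\tilde c+4\eta$. Since $w_\tau\pm c_\tau\ge e_n\pm\beta\ge0$, we have

$$f_\pm\ge e_n\pm\beta+2\eta\ge2\eta.$$

Hence $(f_{\rm low},f_{\rm up})=(f_-,f_+)$ satisfies the constraints of (1).

The RKHS of a Matérn $5/2$ kernel on $\mathbb R^d$ is the Sobolev space $H^{(d+5)/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10). Let $\chi$ be a fixed smooth cutoff equal to $1$ on the cube. Then $\chi\sqrt{f_\pm}$ has squared RKHS norm at most $K_\eta t_n$. On the cube, $f_\pm$ is therefore represented by a rank-one operator with $\Omega\le K_\eta t_n^2$.

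We have $(\tilde c^2-c_\tau^2)/(2\tau)\le\eta$, and $K_\eta t_n^2/b\le\eta$ for large $n$. Comparing the minimizer of (5) with this competitor gives

$$P_n\Big[\widehat w+\frac{\widehat c^2}{2\tau}\Big]+\frac{\Omega(\widehat{\mathcal A}_{\rm low})+\Omega(\widehat{\mathcal A}_{\rm up})}{2b}\le P_n\Big[w_\tau+\frac{c_\tau^2}{2\tau}\Big]+7\eta.\tag{6}$$

**Third step: the solution covers the envelope.** Since $c_\tau^2/\tau\le B$, the right side of (6) is at most $Kt_n$. Both fitted operators thus have Frobenius norm at most $KL_n$. The Matérn $5/2$ feature map is bounded and Lipschitz, and

$$|f_{\mathcal A}(x)-f_{\mathcal A}(y)|\le\|\mathcal A\|_F\,\|\phi(x)-\phi(y)\|\,\big(\|\phi(x)\|+\|\phi(y)\|\big).$$

So both fitted functions are $KL_n$-Lipschitz.

For any $x$, choose $X_i$ in its cell with $\epsilon_i>e_n(X_i)-\eta$. The constraint gives $\widehat f_{\rm up}(X_i)\ge(e_n+\beta)(X_i)-2\eta$. As $L_nh\to0$, it follows that $\widehat f_{\rm up}(x)\ge(e_n+\beta)(x)-3\eta$. In the same way, $\widehat f_{\rm low}\ge e_n-\beta-3\eta$. Together these say that

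$$\xi:=\widehat w-e_n-|\beta-\widehat c|+3\eta\ge0.$$

**Fourth step: a pointwise problem.** At each input, let $\psi(c)=|\beta-c|+c^2/(2\tau)$. This convex function is minimized at $c_\tau$. Substituting $\xi$ into (6) yields

$$P_n\xi+P_n\big[\psi(\widehat c)-\psi(c_\tau)\big]\le10\eta,$$

and both terms are nonnegative.

If $\tau<2B$, strong convexity gives $\psi(c)-\psi(c_\tau)\ge(c-c_\tau)^2/(4B)$. If $\tau\ge2B$, then $c_\tau=\beta$, and $c^2-\beta^2\ge2\beta(c-\beta)$ gives $\psi(c)-\psi(\beta)\ge|c-\beta|/2$. In both cases,

$$P_n|\widehat c-c_\tau|\le20\eta+\sqrt{40B\eta}.$$

Also $|\widehat w-w_\tau|\le\xi+3\eta+|\widehat c-c_\tau|$. The function $\varphi=|\widehat c-c_\tau|+|\widehat w-w_\tau|$ therefore satisfies $P_n\varphi\le K\sqrt\eta$.

**Fifth step: leaving the sample.** The function $\varphi$ is $KL_n$-Lipschitz. Let $Q$ be the empirical law of $N$ i.i.d. inputs, not necessarily independent of $\varphi$. Approximating $\varphi-\varphi(0)$ by a constant on each cell gives

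$$|Q\varphi-P_X\varphi|\le KL_n\Big(h+\sum_{\text{cells }I}|Q(I)-P_X(I)|\Big).\tag{7}$$

By Cauchy–Schwarz, the sum has expectation at most $(Nh^d)^{-1/2}$. The right side does not depend on $\varphi$, and tends to zero in probability when $N$ is proportional to $n$. Taking $Q=P_n$ and then $\eta\to0$ proves Theorem 3.3. $\square$

**Folds.** The same proof, with the same $e_n$, applies to a fit on the $n'$ points outside one fold. The clipping level is then $\tau'=b_n/(4n'\lambda_{\rm pen})\ge\tau$. By (7), the convergence also holds in the empirical $L^1$ norm of the held-out fold.

### A.2 The reversal

The energy kernel equals $2\int\zeta_s(x)\zeta_s(x')\,ds$, where $\zeta_s(x)=\mathbf 1\{x>s\}-\mathbf 1\{0>s\}$. This gives the standard representation

$$\mathrm{HSIC}(R,W)=4\iint\mathrm{Cov}\big(\mathbf 1\{R>s\},\mathbf 1\{W>t\}\big)^2\,ds\,dt,\tag{8}$$

which vanishes exactly under independence.

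**Lemma A.1.** *For integrable pairs $(R,W)$ and $(R',W')$ on one probability space, and any constants $a,a'$,*

$$|\mathrm{HSIC}(R,W)-\mathrm{HSIC}(R',W')|\le8\,\mathbb E|R-a|\;\mathbb E|W-W'|+8\,\mathbb E|W'-a'|\;\mathbb E|R-R'|.$$

*Proof.* First replace $W$ by $W'$. The covariance in (8) changes by at most $\mathbb P(\mathbf 1\{W>t\}\ne\mathbf 1\{W'>t\})$, whose integral in $t$ is $\mathbb E|W-W'|$. Before and after the change, its absolute value is at most $\min(\mathbb P(R>s),\mathbb P(R\le s))$, whose integral in $s$ is at most $\mathbb E|R-a|$. Factoring the difference of squares gives the first term. Replacing $R$ by $R'$ gives the second. $\square$

**Proof of Theorem 3.5.** Let $\epsilon'=\epsilon$ where $\beta(X)\ge0$, and $\epsilon'=-\epsilon$ elsewhere. By symmetry, $\epsilon'$ has density $g$ and is independent of $X$. Writing $V_\tau$ for $V_\tau(X)$, we have $R_\tau=|V_\tau+\epsilon'|$ and $W_\tau=2e_n+2V_\tau$, where $e_n$ is a constant function.

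**The criterion.** For $s,y\ge0$,

$$\mathbb P(|y+\epsilon'|>s)=2\bar F(s)+\int_0^y\rho_s(r)\,dr,\qquad\rho_s(r)=g(s-r)-g(s+r)\ge0.$$

Conditioning on $X$ gives, for $v\ge0$,

$$\mathrm{Cov}\big(\mathbf 1\{R_\tau>s\},\mathbf 1\{V_\tau>v\}\big)=\int_0^\infty\rho_s(r)\,\kappa(r+\tau,v+\tau)\,dr.$$

The product $\rho_s(r)\rho_s(r')$ is even in $s$, so

$$\int_0^\infty\rho_s(r)\rho_s(r')\,ds=\gamma(r-r')-\gamma(r+r').$$

Insert these identities in (8), with $t=2e_n+2v$, and shift the variables by $\tau$. This gives (4). Tonelli's theorem applies because

$$\kappa(x,v)=\mathbb P\big(|\beta(X)|>\max(x,v)\big)\,\mathbb P\big(|\beta(X)|\le\min(x,v)\big)\ge0.$$

Continuity follows from Lemma A.1, as $V_\tau$ is 1-Lipschitz in $\tau$.

We claim that $\gamma$ is nonincreasing on $[0,\infty)$ and strictly decreasing on $(0,2B)$. This is clear for Gaussian noise. In the bounded case, $g$ is a positive mixture of indicators of intervals $(-a,a)$, and the mixing measure charges every neighborhood of $a=e$. The convolution of two such indicators is $\min(2a,2a',(a+a'-|z|)_+)$. It is nonincreasing in $|z|$, and strictly decreasing on $[|a-a'|,a+a']$. Taking $a$ and $a'$ near $e\ge B$ proves the claim.

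On the domain of (4), $x+x'-2\tau\ge|x-x'|$, so the bracket is nonnegative. As $\tau$ increases, the bracket does not increase and the domain shrinks. Let $B_0=\min|\beta|<B$ and $\tau<\tau'<B$. On $(\max(\tau',B_0),B)^3$, both factors $\kappa$ are positive, and the bracket at $\tau$ is strictly larger than at $\tau'$. Hence $H(\tau)>H(\tau')\ge0=H(B)$, which proves part 1.

**Calibration.** Up to the constant $e_n$, the score is $T_\tau=\max(\epsilon',-\epsilon'-2V_\tau)$. For $s\ge0$,

$$\mathbb P(T_\tau>s)=M_\tau(s):=\bar F(s)+\mathbb E\bar F(s+2V_\tau).$$

This function is continuous, at least $1/2$ at $s=0$, and strictly decreasing while positive. The threshold is therefore the unique $s_\tau>0$ with

$$\bar F(s_\tau)+\mathbb E\bar F(s_\tau+2V_\tau)=\alpha.\tag{9}$$

Given $X$, the two tail errors are $\bar F(s_\tau)$ and $\bar F(s_\tau+2V_\tau)$, in some order. Equation (9) implies $\alpha/2\le\bar F(s_\tau)\le\alpha$. It also says that the two deviations from $\alpha/2$ have total mean zero. Consequently

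$$\mathrm{MW}(C_\tau)=2(s_\tau+\mathbb EV_\tau),\qquad\mathrm{TG}(C_\tau)=2\,\mathbb E\Big(\frac\alpha2-\bar F(s_\tau+2V_\tau)\Big)_+.\tag{10}$$

Part 3 follows from $V_B=0$, $V_0=|\beta(X)|$ and $s_0\ge z_\alpha$. For $\tau<B$, the variable $V_\tau$ is positive with positive probability. Thus $\bar F(s_\tau)>\alpha/2$ and $\mathrm{TG}(C_\tau)>0$.

**Monotonicity of the errors.** Let $\tau<\tau'$. Abbreviate $s=s_\tau$, $s'=s_{\tau'}$, $V=V_\tau$, $V'=V_{\tau'}$ and $\Delta=V-V'\ge0$. We show that

$$s\le s'\le s+\mathbb E\Delta.\tag{11}$$

The first inequality holds because $M_{\tau'}\ge M_\tau$. For the second, put $a=s+\mathbb E\Delta$ and $\Pi=g(a+2V')$. The function $\bar F$ is convex on $[0,\infty)$ with subgradient $-g$, so

$$\bar F(s)\ge\bar F(a)+g(a)\,\mathbb E\Delta,\qquad\bar F(s+2V)\ge\bar F(a+2V')-\Pi\,(2\Delta-\mathbb E\Delta).$$

Adding and taking expectations,

$$\alpha\ge M_{\tau'}(a)+\big(g(a)\,\mathbb E\Delta-\mathbb E[\Pi\Delta]\big)+\big(\mathbb E\Pi\;\mathbb E\Delta-\mathbb E[\Pi\Delta]\big).$$

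The first parenthesis is nonnegative because $\Pi\le g(a)$. The second is nonnegative by Chebyshev's association inequality, since $\Pi$ is a nonincreasing function of $|\beta(X)|$ and $\Delta$ is a nondecreasing one. Hence $M_{\tau'}(a)\le\alpha$, which proves (11).

By (10) and (11), the mean width is nonincreasing. For the tail gap, the integrand in (10) at $\tau'$ vanishes where $V'=0$. Where $V'>0$, we have $\Delta=\tau'-\tau\ge\mathbb E\Delta$, so $s'+2V'\le s+2V$. The integrand at $\tau'$ is therefore everywhere at most the integrand at $\tau$.

Finally, if $\beta$ has a zero, the smallest local coverage is $1-2\bar F(s_\tau)$. This is nondecreasing by (11), and below $1-\alpha$ for $\tau<B$. $\square$

**Proof of Corollary 3.6.** By the paragraph on folds in Appendix A.1, the pooled out-of-fold pairs differ by $o_P(1)$, in empirical $L^1$ norm, from the values of $(R_{\tau'},W_{\tau'})$ on $\mathcal D_n$. This is uniform over the grid.

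For fixed $\tau$, the empirical law of $(R_\tau,V_\tau)$ converges to its true law in Wasserstein-1 distance. This pair is Lipschitz in $\tau$, so the convergence is uniform on $[0,B]$. Lemma A.1, with $a=0$ and $a'=2e_n$, gives

$$\sup_{\rm grid}\big|\widehat{\mathrm{HSIC}}-H(\min(\tau',B))\big|\to0\quad\text{in probability.}$$

The largest penalty in the grid has $\tau'\to0$, because $b_n=o(n)$. Since $H$ is continuous and strictly decreasing, the empirical maximizer also has $\tau'\to0$ in probability. The default $\lambda_{\rm sym}$ has the same property. Whatever the tests decide, the final fit thus has $\tau\to0$ in probability.

Theorem 3.3 is uniform in the hyperparameters, so it applies to this data-dependent choice. It gives $\widehat c\to0$ and $\widehat w-e_n\to|\beta|$ in $L^1(P_X)$. The fitted score plus $e_n$ therefore tends to $T_0$ in $L^1$.

The distribution function of $T_0$ is continuous and strictly increasing near $s_0$. The calibration sample is independent of the fit and $m\to\infty$, so $\widehat q+e_n\to s_0$ in probability. This proves convergence of the endpoints. Both $\mathrm{MW}$ and $\mathrm{TG}$ are Lipschitz in the endpoints for the $L^1$ norm, since $g$ is bounded. For $\lambda_{\rm pen}=0$, repeat the argument with $\tau=\infty$ and $T_B=|\epsilon|$. $\square$

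### A.3 Dependence measures

**The model.** Let $\zeta>0$ be small. Take $X\sim\mathcal U(0,1)$, $\widehat m_n=\mu=0$, $\omega=[0,\alpha]$ and

$$\beta(x)=\min\big(1,(x-\alpha)_+/\zeta\big).$$

Independently of $X$, let $\epsilon$ be uniform on $[-1-\zeta,-1]$ with probability $1-\zeta$, and uniform on $[-2,2]$ otherwise. Assumption 3.1(B) holds with $e=2$ and $B=1$.

Up to a constant, the limit score is $T_\tau=|V_\tau+\epsilon|-V_\tau$, and it has a continuous law. The score $T_1=|\epsilon|$ is independent of $X$, which proves part 1.

**The maximizers avoid $\tau=1$.** Let $V^0_\tau=(1-\tau)\mathbf 1\{X>\alpha\}$. Uniformly in $\tau\in[0,1]$, the pair $(R_\tau,W_\tau)$ is within $O(\zeta)$ in $L^1$ of $(1-V_\tau^0,\,4+2V_\tau^0)$. Let $D_\zeta(\tau)$ and $D_0(\tau)$ be the values of $D$ at these two pairs. The laws of the second pair form a compact family, so continuity of $D$ implies that $D_\zeta\to D_0$ uniformly as $\zeta\to0$.

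The second pair is constant for $\tau=1$ and dependent for $\tau=0$. Thus $D_0(1)=0<D_0(0)$. Choose $\tau_0\in(0,1)$ with $D_0\le D_0(0)/2$ on $[\tau_0,1]$. Then fix $\zeta<\min(1-\tau_0,\,1-\alpha,\,\alpha\eta/2)$ so small that

$$\max_{[\tau_0,1]}D_\zeta<D_\zeta(0).\tag{12}$$

Every maximizer lies in $[0,\tau_0]$.

**Coverage for $\tau\le\tau_0$.** Call a test point *typical* if $\epsilon\in[-1-\zeta,-1]$ and $X\notin(\alpha,\alpha+\zeta)$. Atypical points have probability at most $2\zeta$. A typical point in $\omega$ has $T_\tau\ge1$. A typical point outside $\omega$ has

$$T_\tau=|\epsilon|-2(1-\tau)\le1+\zeta-2(1-\tau_0)<\tau_0.$$

Hence any threshold either misses all typical points in $\omega$, or covers all typical points outside $\omega$. The miss event and the event $\{X\in\omega\}$ both have probability $\alpha$, so

$$\mathbb P(\text{covered},\,X\in\omega)=\mathbb P(\text{missed},\,X\notin\omega)\le2\zeta.\tag{13}$$

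The coverage on $\omega$ is thus at most $2\zeta/\alpha<\eta$. For the bound on $p_\delta$, use $\omega$ itself if $\delta\le\alpha$, and a superset of probability $\delta$ otherwise. This proves part 2.

**The pipeline.** As in the proof of Corollary 3.6, the pooled empirical laws converge to the limit laws in Wasserstein-1 distance, uniformly over the grid. The limit laws form a compact family, so the values of $D$ also converge uniformly. By (12), the final fit has $\tau\le\tau_0$ with probability tending to one, including when a default is used.

Now also call a point atypical if its fitted and limit scores differ by at least $(1-\tau_0)/2$. By Theorem 3.3, this adds a set of probability $o_P(1)$. The fitted scores of typical points inside and outside $\omega$ remain separated.

Given the fit, the score has a continuous law, so the miss probability after calibration is $\alpha+o_P(1)$. The argument for (13) then gives $\mathbb P(\text{covered},\,X\in\omega)\le2\zeta+o_P(1)$, which proves part 3. $\square$

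### A.4 Input-blind rules

**Lower bound.** We use Le Cam's two-point method. Let $X\sim\mathcal U(0,1)$, $\omega=[0,\alpha]$, $\widehat m_n=\mu=0$, $\beta\equiv1$ and $e\equiv3$. The following laws are mixtures of uniform distributions on four intervals, with the weights shown.

| Law of $\epsilon$ | $[-3,-2]$ | $[-2,1]$ | $[1,2]$ | $[2,3]$ |
|---|---|---|---|---|
| $k=0$, $X\in\omega$ | $1-\alpha$ | $0$ | $0$ | $\alpha$ |
| $k=0$, $X\notin\omega$ | $0$ | $1-\alpha$ | $\alpha$ | $0$ |
| $k=1$, $X\in\omega$ | $0$ | $0$ | $1-\alpha$ | $\alpha$ |
| $k=1$, $X\notin\omega$ | $\alpha$ | $1-\alpha$ | $0$ | $0$ |
| $Q$ | $\alpha(1-\alpha)$ | $(1-\alpha)^2$ | $\alpha(1-\alpha)$ | $\alpha^2$ |

For each $k$, averaging its two rows over $X$ gives $Q$. Fix $\zeta\in(0,1)$. Under $P_k$, draw $\epsilon$ from the appropriate row with probability $1-\zeta$, and from $Q$ otherwise. Both models satisfy Assumption 3.1(B), and in both $\epsilon$ has marginal law $Q$.

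For $\tau\in[0,1]$, the limit band has center $c_\tau=\tau$. The interval $[\tau-2,\tau+2]$ contains $Y=1+\epsilon$ exactly when $\epsilon\in[\tau-3,\tau+1]$. Under weights $(a_1,a_2,a_3,a_4)$, it misses with probability

$$\tau a_1+(1-\tau)a_3+a_4.$$

For $Q$ this equals $\alpha$, and $Q$ has a positive density on $[-3,3]$. Hence $C_\tau=[\tau-2,\tau+2]$ under both models, and an input-blind rule receives the same law under $P_0$ and $P_1$.

Under $P_k$, the conditional miss probability of $C_\tau$ is

$$\alpha+(1-\zeta)(1-\alpha)|\tau-k|\ \text{ on }\omega,\qquad\alpha-(1-\zeta)\alpha|\tau-k|\ \text{ off }\omega.$$

So the band with $\tau=k$ is conditionally valid, and

$$\mathrm{ACG}(C_\tau)=2(1-\zeta)\,\alpha(1-\alpha)\,|\tau-k|.$$

The selected $\widehat\tau$ has the same law under both models, so $\mathbb E|\widehat\tau-k|\ge1/2$ for some $k$. For that $k$, the expected gap is at least $(1-\zeta)\alpha(1-\alpha)$, and the expected coverage on $\omega$ is at most $(1-\alpha)(1+\zeta)/2$. Letting $\zeta\to0$ proves part 2 and the lower bound in part 1.

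**Upper bound.** Write $C_j=[l_j,u_j]$. Let $\mathcal G$ be the $\sigma$-field generated by the endpoints of all candidates at $X$, and let $E_j=\{Y\notin C_j(X)\}$. An input-blind rule can compute

$$\mathcal J=\{j:\mathbb P(E_j\mid\mathcal G)=\alpha\ \text{a.s.}\},\qquad d(i,j)=\mathbb P(E_i\triangle E_j).$$

A conditionally valid index $j^\star$ belongs to $\mathcal J$. For every $i$,

$$\mathrm{ACG}(C_i)=\mathbb E\big|\mathbb P(E_i\mid X)-\mathbb P(E_{j^\star}\mid X)\big|\le d(i,j^\star).\tag{14}$$

For $j\in\mathcal J$, the interval $C_j(X)$ is almost surely nonempty. Given $\mathcal G$, its lower tail has some probability $\vartheta_j\in[0,\alpha]$, and its upper tail has probability $\alpha-\vartheta_j$. Given $\mathcal G$, two lower tails are nested, and so are two upper tails. Therefore

$$d(i,j)\le2\,\mathbb E|\vartheta_i-\vartheta_j|\qquad\text{for }i,j\in\mathcal J.$$

Two i.i.d. variables in $[0,\alpha]$ with distribution function $F$ have mean distance $2\int_0^\alpha F(1-F)\le\alpha/2$. Applying this at each sample point gives $\sum_{i,j}\nu_i\nu_j\,d(i,j)\le\alpha$ for every probability vector $\nu$ on $\mathcal J$. By von Neumann's minimax theorem,

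$$\min_\pi\max_{j\in\mathcal J}\sum_{i\in\mathcal J}\pi_i\,d(i,j)=\max_\nu\min_{i\in\mathcal J}\sum_{j\in\mathcal J}\nu_j\,d(i,j)\le\alpha.$$

Draw $\widehat\jmath$ from a minimizing $\pi$. By (14), the expected gap is at most $\alpha$, which completes part 1.

**A common center.** If the candidates share a center, then given $\mathcal G$ the events $E_j$ are themselves nested. For $i\in\mathcal J$, the events $E_i$ and $E_{j^\star}$ have the same conditional probability, so $d(i,j^\star)=0$. By (14), every element of $\mathcal J$ is conditionally valid. Returning any of them proves part 3. $\square$
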